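# Feasible randomized subspace methods with subspaces of any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for smooth nonconvex inequality constrained optimization in $\mathbb R^n$ that keep every iterate feasible and use only a fresh random subspace of dimension $d$ in each iteration. The guarantees of Nozawa, Poirion and Takeda require linearly independent active constraints, fewer than $d$ in number. We show that $O((n/d)\varepsilon^{-2})$ iterations suffice to reach an $\varepsilon$-KKT pair for every $d\ge1$ and any number of nonlinear constraints, under the Mangasarian–Fromovitz condition. The complementarity tolerance and the slack of the starting point need contribute only additive logarithmic terms, and we give lower bounds for both terms.

## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\mathcal C:=\{x\mid g_i(x)\le0,\ i=1,\dots,m\},\tag{1}$$
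with smooth, possibly nonconvex $f$ and $g_i$. When derivatives come from forward-mode differentiation, a gradient costs $n$ directional derivatives. Randomized subspace methods, such as that of Kozak et al. [2], need only $d$ of them per iteration. They draw an $n\times d$ Gaussian matrix $M_k$, compute the sketch $M_k^\top\nabla f(x_k)$, and choose
$$x_{k+1}\in x_k+\operatorname{range}(M_k).\tag{2}$$

Random subspaces have been used for bound constraints [3] and convex constraints [4]. For problem (1), Nozawa, Poirion and Takeda [1] gave feasible methods of the form (2). They assume linear independence of the active gradients (LICQ), and that $d$ exceeds the size of the active set $\mathcal A_k$. More recently, Zhang and Zardini [5] analyzed a random subspace SQP method under the Mangasarian–Fromovitz constraint qualification (MFCQ). Their method also handles equalities. However, its iterates may be infeasible, $d$ must exceed a multiple of $m$, and subspaces are resampled until one is accepted.

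The restriction on $d$ has a geometric cause. At a corner of $\mathcal C$, a low-dimensional random subspace rarely contains a feasible direction [6]. We avoid this obstacle by staying slightly inside $\mathcal C$ and following the gradient of a Lagrangian with fixed multipliers for about $n/d$ iterations at a time.

The table compares the bounds when all tolerances are of order $\varepsilon$. We take the quantity $|u_g^{\varepsilon_0}|$ of [1] to be of order $\varepsilon$, as it is for linear constraints.

| Method | Dimension | Regularity | Feasible | Iterations |
|---|---|---|---|---|
| [1], linear $g_i$ | $d>\lvert\mathcal A_k\rvert$ | LICQ | yes | $\frac nd\varepsilon^{-2}+\varepsilon^{-3}$ |
| [1], nonlinear $g_i$ | $d>\lvert\mathcal A_k\rvert$ | LICQ | yes | $n\sqrt d\,\varepsilon^{-2}+\sqrt{n/d}\,\varepsilon^{-3}$ |
| [5] | $d\gtrsim m$ | MFCQ | no | $\frac nd\varepsilon^{-2}$ (accepted subspaces only) |
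| Theorems 1 and 2 | any $d\ge1$ | MFCQ | yes | $\frac nd\varepsilon^{-2}$ |

More precisely, let $\varepsilon_1$ and $\varepsilon_3$ be the stationarity and complementarity tolerances, and let $\zeta_0=-\max_i g_i(x_0)>0$. Theorem 2 gives, with high probability, the bound
$$O\Big(\frac nd\Big(\frac1{\varepsilon_1^2}+\log\frac1{\varepsilon_3}+\log\frac1{\zeta_0}\Big)\Big).\tag{3}$$
The multipliers are exactly nonnegative, and $m$ does not appear. The bounds of [1] are polynomial in $1/\varepsilon_3$.

Theorem 1 treats a simpler algorithm, which has better constants when $\varepsilon_3$ is of order $\varepsilon_1$. Both algorithms compute multipliers from sketches pooled over several iterations, all of which are counted. Theorem 3 shows that pooling is unnecessary when $n/d$ is large. Theorem 4 gives lower bounds for the two logarithmic terms in (3).

The leading term of (3) amounts to $O(n\varepsilon_1^{-2})$ directional derivatives. Feasible methods with full gradients and unrestricted steps, such as [7], have the same order. Thus restriction (2) costs nothing in this order, even for $d=1$. The same order is necessary for unconstrained problems in high dimension when the oracle returns function values [8]. That oracle differs from ours, and we prove no lower bound for this term.

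Several ingredients are borrowed. Our multiplier problems are sketched duals of classical direction-finding problems [9]; sketched convex programs are studied in [12], and the reuse of gradient sketches in [13]. Tightened constraints appear in [7, 11], and inward bending of a direction in [1, 10]. The Moreau envelope as a measure of progress comes from [14, 15]. Section 5 uses an exponential form of the method of centers [16], related to the barrier methods of [17].

## 2 Preliminaries

### 2.1 Notations and assumptions

The norm $\|\cdot\|$ is Euclidean, $B(x,R)$ is a closed ball, and $[a]_+=\max(a,0)$. The slack of $x$ is $\zeta(x)=-\max_i g_i(x)$. We let $1\le d\le n$. The matrices $M_k\in\mathbb R^{n\times d}$ are independent, with independent $\mathcal N(0,1)$ entries.

A *feasible subspace method* draws $M_k$ in iteration $k$ and then chooses $x_{k+1}\in\mathcal C$ satisfying (2). The choice $x_{k+1}=x_k$ counts as an iteration. Our methods access derivatives only through $M_k^\top\nabla f(x_k)$ and $M_k^\top\nabla g_i(x_k)$.

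**Definition 1.** We call $(x,\lambda)$ an $(\varepsilon_1,\varepsilon_3)$-KKT pair if
$$x\in\mathcal C,\qquad\lambda\ge0,\qquad\Big\|\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)\Big\|\le\varepsilon_1,\qquad\sum_i\lambda_i|g_i(x)|\le\varepsilon_3.$$

Such a pair is an $(\varepsilon_1,0,\varepsilon_3)$-KKT pair in the sense of [1].

**Assumption 1.** On $\mathbb R^n$, $f$ is $L$-smooth with $L>0$, and each $g_i$ is $L_g$-smooth. Moreover, $\Delta:=f(x_0)-\inf_{\mathcal C}f<\infty$ and $\zeta_0:=\zeta(x_0)>0$.

**Assumption 2.** There are positive constants $\omega,\tau,U_f,U_g$ and $\sigma\le U_g$ with the following property. Put
$$\Omega=\{x\in\mathcal C\mid f(x)\le f(x_0)+\omega\},\qquad\mathcal A(x)=\{i\mid g_i(x)\ge-\tau\}.$$
For every $x\in\Omega$, we have $\|\nabla f(x)\|\le U_f$, $\|\nabla g_i(x)\|\le U_g$ for all $i$, and
$$\Big\|\sum_{i\in\mathcal A(x)}\lambda_i\nabla g_i(x)\Big\|\ge\sigma\|\lambda\|_1\qquad\text{for all }\lambda\in\mathbb R_+^{\mathcal A(x)}.\tag{4}$$

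If $\Omega$ is compact and MFCQ holds on it, these constants exist by compactness. Our level set is slightly larger than that of [1], because $f$ need not decrease monotonically along our iterates. Starting points on the boundary are discussed in Remark 3.

Throughout, both assumptions hold, $0<\varepsilon_1\le U_f$, and
$$\kappa=U_g/\sigma,\qquad\Lambda=5U_f/\sigma,\qquad\ell=L+\Lambda L_g.$$
Let $r\le n$ bound the rank of $(\nabla g_i(x))_{i\in\mathcal A(x)}$ on $\Omega$. The choice $r=n$ is always allowed.

### 2.2 Key lemmas

Fix an accuracy $0<\theta\le1/25$ and a confidence parameter $\xi\ge1$. We use two procedures.

A *pool* at $x$ stays at $x$ for $\lceil18(r+1+2\xi)/(\theta^2d)\rceil$ iterations. Concatenate the matrices drawn, let $D$ be the total number of columns, and divide by $\sqrt D$ to obtain $S$. The pool supplies $S^\top\nabla f(x)$ and $S^\top\nabla g_i(x)$.

**Lemma 1.** Let $V$ be a subspace of dimension at most $r+1$, determined before the pool, with orthogonal projector $\Pi$. With probability at least $1-2e^{-\xi}$, every $v\in V$ satisfies
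$$\|\Pi SS^\top v-v\|\le\theta\|v\|,\qquad(1-\theta)\|v\|^2\le\|S^\top v\|^2\le(1+\theta)\|v\|^2.\tag{5}$$

*Proof.* With this probability, the singular values of a standard Gaussian $D\times p$ matrix lie within $\sqrt p+\sqrt{2\xi}$ of $\sqrt D$ [18]. Hence the singular values of $S^\top$ on $V$ lie within $\theta/3$ of $1$, and their squares lie within $\theta$ of $1$. ∎

A *leg* of weight $a$ along a vector field $u$ consists of $T=\lceil32(2n+\xi)/(\theta^2d)\rceil$ iterations
$$x_{k+1}=x_k-\frac{a}{Td}M_kM_k^\top u(x_k).$$
In a sequence of legs, each iteration adds $a/T$ to the *accumulated weight* $t$. We write $\bar t$ for the value of $t$ at the end of the current leg.

**Lemma 2.** Let $R>0$, let $u$ be $1.1\theta$-Lipschitz, and let $\|u(x)\|\le1.3R$. Starting at $x$, run legs along $u$ of total weight at most $1$, with all these data determined beforehand. Each leg has a failure event of conditional probability at most $e^{-\xi}$ with the following property. If no leg up to and including the current one fails, each iterate $w$ of the current leg satisfies
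$$\|w-x+t\,u(x)\|\le4\theta R\,\bar t,\qquad\|w-x\|\le1.5R\,\bar t.\tag{6}$$

*Proof.* For $\|p\|,\|v\|\le1$ and $|q|\le1/4$, we have
$$\mathbb E\exp\big(q\,p^\top(M_kM_k^\top-dI)v\big)\le\exp(2dq^2).\tag{7}$$
To see this, diagonalize $(pv^\top+vp^\top)/2$, whose Frobenius norm is at most $1$. Then apply, for each column of $M_k$, the inequality $e^{-y}(1-2y)^{-1/2}\le e^{2y^2}$, valid for $|y|\le1/4$.

On $B(x,2R)$ we have $\|u(w)-u(x)\|\le2.2\theta R$, and so $\|u(w)\|\le1.4R$. Let $v_k=u(x_k)/(1.4R)$ if $x_k\in B(x,2R)$, and $v_k=0$ otherwise. Say that a leg fails if a partial sum of its vectors $(M_kM_k^\top-dI)v_k$ has norm greater than $\theta Td$.

Fix a unit vector $p$. Since $v_k$ is determined before $M_k$, we may use (7) with $q=\theta/8$ and the maximal inequality for nonnegative supermartingales. The inner product of $p$ with some partial sum exceeds $\theta Td/2$ with probability at most $e^{-\theta^2Td/32}$. A union bound over a $1/2$-net of the sphere, of size at most $5^n$, bounds the failure probability by $e^{-\xi}$.

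Suppose no leg fails and all iterates before $w$ lie in $B(x,2R)$. Then
$$w-x+tu(x)=-\sum_k\frac aT\big(u(x_k)-u(x)\big)-\sum_k\frac{1.4Ra}{Td}(M_kM_k^\top-dI)v_k,$$
where $a$ is the weight of the leg containing iteration $k$. The norm is at most $2.2\theta Rt+1.4\theta R\bar t$. This gives (6) and $w\in B(x,2R)$, so induction completes the proof. ∎

A pool *succeeds* if (5) holds, and a leg succeeds if it does not fail. Suppose an algorithm starts at most $N$ pools and $N$ legs as long as all earlier ones have succeeded. Then all of them succeed with probability at least $1-3Ne^{-\xi}$.

The algorithms of Sections 3 and 4 abort if a step is undefined or a proposed point is not strictly feasible. Their iterates are therefore always feasible. We analyze them without this safeguard and show that it is not triggered in a successful run.

**Lemma 3.** Let $F$ be $L_F$-smooth and $\ell_F\ge L_F+\Lambda L_g$. For a constant $\gamma\ge0$, put $c_i=g_i+\gamma$ and $\phi=F+\Lambda\max_i[c_i]_+$. Given $x$ and $\lambda\ge0$ with $\|\lambda\|_1\le\Lambda$, put
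$$\mathcal L=F(x)+\lambda^\top c(x),\qquad b=\nabla F(x)+\sum_i\lambda_i\nabla g_i(x).$$

(i) For all $w$, $\ \phi(w)\ge\mathcal L+b^\top(w-x)-\frac{\ell_F}2\|w-x\|^2$.

(ii) Suppose $c_i(x)+\nabla g_i(x)^\top s\le0$ for all $i$, with equality whenever $\lambda_i>0$. Then $c_i(x+s)\le\frac{L_g}2\|s\|^2$ for all $i$, and $\phi(x+s)\le\mathcal L+b^\top s+\frac{\ell_F}2\|s\|^2$.

*Proof.* Part (i) holds because $\phi\ge F+\lambda^\top c$ and the latter function is $\ell_F$-smooth. For (ii), apply smoothness to $F$ and each $c_i$, and note that $F(x)+\nabla F(x)^\top s=\mathcal L+b^\top s$. ∎

## 3 Algorithm with a fixed margin

### 3.1 Outline of the algorithm

Choose $0<\varepsilon_0\le\min\{\zeta_0/(3U_g),\ \tau/(6U_g),\ \omega/(3U_f)\}$, and set
$$\theta=\frac1{25},\qquad R=\min\Big\{\varepsilon_0,\frac{\varepsilon_1}{100\ell}\Big\},\qquad\gamma=3U_gR,\qquad c_i=g_i+\gamma.$$
Then $LR\le U_f/100$ and $L_gR\le\sigma/500$. Multipliers indexed by a subset of the constraints are extended by zeros.

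**Algorithm 1.** Starting from $x_0$, repeat the following *epoch*.

1. At the current point $x$, let $A=\{i\mid g_i(x)\ge-2\gamma\}$ and $G=(\nabla g_i(x))_{i\in A}$. Run a pool.
2. Compute a minimizer $\lambda\in\mathbb R^A_+$ of
$$h(\lambda)=R\,\|S^\top(\nabla f(x)+G\lambda)\|-\lambda^\top c(x).$$
Write $b=\nabla f(x)+G\lambda$ and compute $\rho=\|S^\top b\|$.
3. If $\rho\le\varepsilon_1/2$, return $(x,\lambda)$.
4. Run one leg of weight $1$ along $u=\frac R\rho\big(\nabla f+\sum_i\lambda_i\nabla g_i\big)$.

Note that $A\subset\mathcal A(x)$. We apply Lemma 1 to the span $V$ of $\nabla f(x)$ and the columns of $G$.

The random error of a leg can change $f$ by much more than the decrease we seek. We therefore measure progress at a nearby point $y$, which the algorithm never computes. Let $\phi=f+\Lambda\max_i[c_i]_+$. At the start of each epoch we maintain
$$x\in\Omega,\qquad\|x-y\|\le R/4,\qquad\max_ic_i(y)\le L_gR^2,\qquad\phi(y)\le f(x_0).\tag{8}$$
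Initially, (8) holds with $y=x_0$.

### 3.2 Decrease in merit value

**Proposition 1.** Suppose (8) holds and the pool succeeds. Then $h$ has a minimizer, and every minimizer satisfies $\|\lambda\|_1\le\Lambda$. If $\rho>\varepsilon_1/2$ and the leg succeeds and ends at $x^+$, there is a point $y^+$ with
$$\|x^+-y^+\|\le R/4,\qquad\max_ic_i(y^+)\le L_gR^2,\qquad\phi(y^+)\le\phi(y)-R\varepsilon_1/4.$$

*Proof.* By smoothness, (8) and (4), every $\lambda\in\mathbb R_+^A$ satisfies
$$\lambda^\top c(x)\le\tfrac R4\|G\lambda\|+\tfrac{33}{32}L_gR^2\|\lambda\|_1\le0.26R\|G\lambda\|.$$
With (5), this gives $h(\lambda)\ge R(0.71\|G\lambda\|-1.02U_f)$, whereas $h(0)\le1.02RU_f$. By (4), $h$ is coercive on $\mathbb R_+^A$. Its minimizers satisfy $\|G\lambda\|\le3U_f$, and hence $\|\lambda\|_1\le\Lambda$.

Now let $\rho>\varepsilon_1/2$, so that $\ell R\le\rho/50$. Define
$$s=-\frac R\rho\,\Pi SS^\top b,\qquad y^+=x+s.$$
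We have $b^\top s=-R\rho$, and (5) gives
$$\|b\|\le1.03\rho,\qquad\|s+u(x)\|\le0.05R,\qquad\|s\|\le1.08R.$$

For $i\in A$, the $i$th partial derivative of $h$ at $\lambda$ is $-(c_i(x)+\nabla g_i(x)^\top s)$. The optimality conditions therefore give the hypothesis of Lemma 3(ii) for these indices. For $i\notin A$, it follows from $c_i(x)<-3U_gR$. Thus $\max_ic_i(y^+)\le L_gR^2$. Using part (ii) at $y^+$ and part (i) at $y$, we obtain
$$\phi(y^+)-\phi(y)\le-R\rho+0.59\ell R^2+\frac{1.03R\rho}4+\frac{\ell R^2}{32}\le-\frac{R\rho}2\le-\frac{R\varepsilon_1}4.$$

Finally, $\|u(x)\|\le1.03R$, and $u$ has Lipschitz constant at most $\ell R/\rho\le\theta$. Lemma 2 gives $\|x^+-y^+\|\le0.16R+0.05R\le R/4$. ∎

### 3.3 Feasibility

**Proposition 2.** If (8) holds, every $w\in B(x,2R)$ is strictly feasible and belongs to $\Omega$.

*Proof.* Expanding at $x$ toward both $w$ and $y$ gives
$$g_i(w)\le g_i(y)+\tfrac94U_gR+3L_gR^2\le-\tfrac34U_gR+4L_gR^2<0.$$
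In the same way, $f(w)\le f(y)+\frac94U_fR+3LR^2\le f(x_0)+3U_fR\le f(x_0)+\omega$. ∎

### 3.4 Global convergence

**Theorem 1.** Suppose Assumptions 1 and 2 hold, let $1\le d\le n$, and put $N=1+\lfloor4\Delta/(R\varepsilon_1)\rfloor$. With probability at least $1-3Ne^{-\xi}$, Algorithm 1 returns an $(\varepsilon_1,6\Lambda U_g\varepsilon_0)$-KKT pair within
$$C\,\frac{n+\xi}d\Big(1+\frac{\ell\Delta}{\varepsilon_1^2}+\frac{\Delta}{\varepsilon_0\varepsilon_1}\Big)$$
iterations, where $C$ is an absolute constant.

*Proof.* Consider the run as long as all pools and legs succeed. By (6), the iterates of an epoch lie in $B(x,2R)$. Propositions 1 and 2 show inductively that they are strictly feasible and that (8) persists.

Each $y$ is feasible by Proposition 2, so $\phi(y)\ge\inf_{\mathcal C}f$. Each completed epoch lowers $\phi(y)$ by at least $R\varepsilon_1/4$. Hence at most $N$ epochs are started. Each takes $O((n+\xi)/d)$ iterations.

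At termination, (5) gives $\|b\|\le\varepsilon_1$. Also $\sum_i\lambda_i|g_i(x)|\le2\gamma\Lambda\le6\Lambda U_g\varepsilon_0$. ∎

**Remark 1.** For failure probability $\delta$, take $\xi=\log(3N/\delta)$. The rate in the table results whenever $\delta\ge3Ne^{-n}$.

For linear constraints, $\ell=L$. For nonlinear constraints, suppose as in [1] that fewer than $d$ gradients occur in (4) and that their Gram matrix has smallest eigenvalue at least $\lambda^*_{\min}$. Then one can take $\sigma=\sqrt{\lambda^*_{\min}/d}$. Even with this pessimistic value, Theorem 1 gives $O(nd^{-1/2}\varepsilon^{-2})$ for $\varepsilon_0=\varepsilon_1=\varepsilon$. This saves a factor $d$ in the first term of the bound of [1] and removes the second term.

**Remark 2.** Since $m$ does not enter, the theorem covers nonsmooth constraints that are finite maxima of smooth functions. This includes the $l_1$ and fused lasso constraints used without a guarantee in the experiments of [1]. They define polytopes with a strictly feasible point, so MFCQ holds.

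An iteration of a leg needs $d$ directional derivatives of one scalar function and $O(nd)$ arithmetic operations. Once per epoch, the algorithm stores a $D\times(|A|+1)$ matrix and solves a convex problem in $|A|$ variables. If $r$ is comparable to $n$, this matrix is as large as a Jacobian. Our bounds count iterations and do not include the cost of this subproblem.

## 4 Algorithm with an adaptive margin

### 4.1 Outline of the algorithm

In Algorithm 1, a small complementarity tolerance forces short legs. We now leave the constraints untightened and bend each direction inward, by an amount proportional to its length. Set
$$\theta=\frac1{400\kappa},\quad H=\max\Big\{\ell,\frac{\sigma U_f}\tau,\frac{U_f^2}\omega\Big\},\quad\beta=\frac{3H}\theta,\quad\rho_*=\min\Big\{\frac{\varepsilon_1}{16},\frac{\beta\varepsilon_3}{6U_f}\Big\}.$$

**Algorithm 2.** Start from $x_0$ with $F=f$, and repeat the following epoch.

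1. At the current point $x$, let $A=\mathcal A(x)$ and $G=(\nabla g_i(x))_{i\in A}$. Run a pool.
2. Compute a minimizer $\lambda\in\mathbb R^A_+$ of
$$\frac1{2\beta}\|S^\top(\nabla F(x)+G\lambda)\|^2-\lambda^\top g(x).$$
Write $b=\nabla F(x)+G\lambda$, and compute $\rho=\|S^\top b\|$ and $R=\rho/\beta$.
3. If $\rho\le\rho_*$, return $(x,\lambda)$.
4. If $\rho\le\varepsilon_1/16$ for the first time, *switch*: set $z=x$ and $F=f+H\|\cdot-z\|^2$.
5. Compute a minimizer $\pi$ of $\|S^\top G\pi\|$ over the unit simplex, with value $\nu$. Set
$$u=\frac1\beta\Big(\nabla F+\sum_{i\in A}\Big(\lambda_i+\frac{\rho\,\pi_i}{4\nu}\Big)\nabla g_i\Big).$$
6. Let $J\ge0$ be the least integer with $2^{-J}\sigma R\le\zeta(x)$. Run $J+1$ legs along $u$, ending at the accumulated weights $2^{-J},2^{-J+1},\dots,1$.

If $A$ is empty, all terms involving $\pi$ are omitted. We apply Lemma 1 to the span of $\nabla F(x)$ and the columns of $G$. The switch changes neither $F(x)$ nor $\nabla F(x)$, so the results of step 2 are valid for both objectives.

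Define the penalty function and its Moreau envelope by
$$\phi_F=F+\Lambda\max_i[g_i]_+,\qquad E_F(x)=\min_w\Big\{\phi_F(w)+\frac\beta2\|w-x\|^2\Big\}.$$
Lemma 3 applies with $\gamma=0$ and $\ell_F=3H=\theta\beta$. At the start of each epoch we maintain
$$\zeta(x)>0,\qquad f(x)\le f(x_0)+U_f^2/\beta,\qquad\|\nabla F(x)\|\le2U_f.\tag{9}$$
Since $U_f^2/\beta\le\theta\omega/3$, this implies $x\in\Omega$.

### 4.2 Decrease in merit value

**Proposition 3.** Suppose (9) holds and the pool succeeds. Then $\lambda$ exists, $\|\lambda\|_1\le\Lambda$, and $\rho\le2.02U_f$. With $\mathcal L=F(x)+\lambda^\top g(x)$, we have
$$\sum_i\lambda_i|g_i(x)|\le6U_fR,\tag{10}$$
$$\mathcal L-0.52\beta R^2\le E_F(x)\le\mathcal L,\qquad\inf\phi_F\le\mathcal L-0.99\beta R^2.\tag{11}$$
If the algorithm does not return, $u$ satisfies the hypotheses of Lemma 2. If the legs then succeed and end at $x^+$,
$$E_F(x^+)\le\mathcal L-0.95\beta R^2.\tag{12}$$

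*Proof.* By (5), $\|v\|$ and $\|S^\top v\|$ agree within a factor $1.01$ on $V$. The objective in step 2 is coercive, by (4) and $g(x)\le0$. Comparison with $\lambda=0$ gives $\rho\le\|S^\top\nabla F(x)\|\le2.02U_f$. Hence $\|G\lambda\|\le5U_f$ and $\|\lambda\|_1\le\Lambda$. Also $R\le\theta U_f/H$, which yields
$$LR\le\theta U_f,\qquad L_gR\le\theta\sigma/5,\qquad U_gR\le\tau/400,\qquad U_fR\le\theta\omega.\tag{13}$$

Let $s=-\Pi SS^\top b/\beta$. Then
$$b^\top s=-\beta R^2,\qquad\|s+b/\beta\|\le1.01\theta R,\qquad\|s\|\le1.02R.\tag{14}$$
The optimality conditions for $i\in A$, and (13) for $i\notin A$, give
$$g_i(x)+\nabla g_i(x)^\top s\le0,\quad\text{with equality if }\lambda_i>0.\tag{15}$$
Thus $\sum_i\lambda_i|g_i(x)|=(G\lambda)^\top s$, which proves (10).

Lemma 3(ii) gives $\phi_F(x+s)\le\mathcal L-0.99\beta R^2$. Taking $w=x+s$ in the definition of $E_F(x)$ then gives $E_F(x)\le\mathcal L$. Lemma 3(i) gives
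$$E_F(x)\ge\mathcal L-\frac{\|b\|^2}{2(1-\theta)\beta}\ge\mathcal L-0.52\beta R^2.$$
This proves (11).

Next, $\nu\ge0.99\sigma$ and
$$u(x)=\frac b\beta+\frac{R}{4\nu}G\pi.$$
So $\|u(x)\|\le1.3R$, and $u$ has Lipschitz constant at most $\theta+L_gR/(4\nu)\le1.1\theta$. By (6) and (14),
$$\|x^+-(x+s)\|\le4\theta R+1.01\theta R+1.01R/4\le0.27R.$$
Taking $w=x+s$ in the definition of $E_F(x^+)$ proves (12). ∎

### 4.3 Feasibility

**Proposition 4.** Suppose (9) holds and the pool succeeds. As long as the legs succeed, their iterates are strictly feasible and belong to $\Omega$. At the end of the last leg, $\zeta(x^+)\ge\sigma R/5$.

*Proof.* Let $i\in A$. Optimality of $\pi$ gives $\nabla g_i(x)^\top SS^\top G\pi\ge\nu^2$. Since $\theta U_g=\sigma/400$, (5) implies
$$\nabla g_i(x)^\top G\pi\ge\nu^2-1.01\theta U_g\nu\ge0.98\sigma\nu.$$
By (14) and (15), $\nabla g_i(x)^\top b/\beta\ge g_i(x)-0.003\sigma R$. Therefore
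$$\nabla g_i(x)^\top u(x)\ge g_i(x)+0.24\sigma R.$$
For an iterate $w$ at accumulated weight $t$, smoothness, (6) and (13) now give
$$g_i(w)\le(1-t)g_i(x)-0.24\sigma R\,t+0.02\sigma R\,\bar t.$$

In the first leg, $g_i(x)\le-\sigma R\bar t$ by the choice of $J$, so the right side is at most $-0.22\sigma R\bar t$. In later legs, $t\ge\bar t/2$, so it is at most $-0.1\sigma R\bar t$. At the end, $t=\bar t=1$, and it equals $-0.22\sigma R$.

For $i\notin A$, (6) and (13) give $g_i(w)\le-\tau+2U_gR\le-\sigma R$. Finally, $f(w)\le f(x)+2U_fR\le f(x_0)+\omega$. ∎

### 4.4 Global convergence

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $1\le d\le n$ and $\varepsilon_3>0$. For a sufficiently large absolute constant $C$, put
$$N=C\Big(\frac{\kappa H\Delta+U_f^2}{\varepsilon_1^2}+\kappa\log(2\kappa)\log\Big(2\kappa+\frac\omega{\varepsilon_3}\Big)+\log\Big(1+\frac\tau{\zeta_0}\Big)\Big).$$
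With probability at least $1-3Ne^{-\xi}$, Algorithm 2 returns an $(\varepsilon_1,\varepsilon_3)$-KKT pair within $C\kappa^2N(n+\xi)/d$ iterations.

*Proof.* Consider the run as long as all pools and legs succeed. Index the epochs by $j\ge0$. Let $e_j$ be the value of $E_F(x)$ at the start of epoch $j$, with the objective then in force.

*Step 1: condition (9) persists.* It holds at $x_0$, and $e_0\le f(x_0)$. Suppose it has held through a completed epoch $j$. Apply (11) to the objective before step 4 and (12) to the objective after it. The value $\mathcal L$ is the same for both, so
$$e_{j+1}\le e_j-0.4\rho_j^2/\beta.\tag{16}$$
By Proposition 4, $x^+$ is strictly feasible and lies in $\Omega$. Since $\phi_F\ge f$, smoothness gives
$$E_F(w)\ge f(w)-U_f^2/\beta\qquad(w\in\Omega).\tag{17}$$
Hence $f(x^+)\le f(x_0)+U_f^2/\beta$. If $F=f$, the gradient bound in (9) is immediate.

From the switch on, $F+\lambda^\top g$ is $H$-strongly convex. In each such epoch,
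$$\phi_F(w)\ge\mathcal L-\frac{\|b\|^2}{2H}+\frac H2\Big\|w-x+\frac bH\Big\|^2\qquad\text{for all }w.\tag{18}$$
Let $\mathcal L_z$ and $b_z$ be the values in the switching epoch. Take Moreau envelopes in (18) for that epoch. Using $H\beta/(H+\beta)\ge H/4$, (12) and (16), we get
$$\mathcal L_z\ge E_F(x^+)\ge\mathcal L_z-\frac{\|b_z\|^2}{2H}+\frac H8\Big\|x^+-z+\frac{b_z}H\Big\|^2.$$
Thus $\|x^+-z\|\le3\|b_z\|/H$, and
$$\|\nabla F(x^+)-\nabla f(x^+)\|\le6\|b_z\|\le\varepsilon_1/2.\tag{19}$$
This proves (9) at $x^+$.

*Step 2: the output is correct.* At termination, (19) gives $\|\nabla f(x)+G\lambda\|\le1.01\rho_*+\varepsilon_1/2\le\varepsilon_1$. Complementarity follows from (10) and the choice of $\rho_*$.

*Step 3: legs up to and including the switching epoch.* This step covers the whole run if no switch occurs. Proposition 4 and (13) give
$$J_0\le1+[\log_2(\tau/\zeta_0)]_+,\qquad J_j\le1+[\log_2(5\rho_j/\rho_{j-1})]_+\quad(j\ge1).\tag{20}$$
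Let $N_1=(\beta\Delta+U_f^2)/\varepsilon_1^2\ge1$. By (16) and (17), $\sum_j\rho_j^2=O(N_1\varepsilon_1^2)$. This also holds with an unfinished last epoch included, because $\rho_j\le2.02U_f$.

Every epoch before the switch that does not return has $\rho_j>\varepsilon_1/16$. So there are $O(N_1)$ epochs in this part of the run. For these epochs, (20) gives $J_j=O(1+\rho_j^2/\varepsilon_1^2)$ when $j\ge1$. Their total number of legs is therefore $O(N_1+\log(1+\tau/\zeta_0))$.

*Step 4: later legs.* From the switching epoch on, let $\Gamma_j=E_F(x)-\inf\phi_F$, using the new objective. By (11) and (18),
$$0.4\rho_j^2/\beta\le\Gamma_j\le\rho_j^2/H.$$
By (11) and (12), $\Gamma_{j+1}\le\Gamma_j-0.4\rho_j^2/\beta\le(1-\theta/8)\Gamma_j$. Consequently,
$$\rho_{j+i}^2\le\frac8\theta\,e^{-\theta i/8}\rho_j^2.$$
Taking $i=1$ and using (20), each later epoch has $O(\log(2\kappa))$ legs. Taking $j$ to be the switching epoch, the algorithm returns after $O(\kappa\log(\kappa\varepsilon_1/\rho_*))$ further epochs. Since $\beta=1200\kappa H$ and $\varepsilon_1U_f/H\le\omega$, we have $\kappa\varepsilon_1/\rho_*\le16\kappa+\omega/\varepsilon_3$.

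Thus at most $N$ pools and $N$ legs are started. Each takes $O(\kappa^2(n+\xi)/d)$ iterations. ∎

Taking $\xi=n$ gives (3), with failure probability at most $3Ne^{-n}$.

**Remark 3.** Suppose $x_0$ is on the boundary and, as in [1], its active gradients are independent and at most $d$ in number. Let $G$ be their matrix. Almost surely $M_0^\top G$ has full column rank, so some $p\in\operatorname{range}(M_0)$ satisfies $G^\top p=-\mathbf 1$. A short step along $p$ reaches a strictly feasible point with $f\le f(x_0)+\omega/2$. The theorems apply from there with $\omega/2$ in place of $\omega$. The new slack is random, but it does not depend on the tolerances.

## 5 Algorithm without pooling

When $n/d$ is large, the leading term $(n/d)\varepsilon_1^{-2}$ can be reached with no stored sketches and no subproblem. Set
$$\mu=\frac{\min\{\varepsilon_3/(2\Lambda),\ \omega/\Lambda,\ \zeta_0,\ \tau\}}{\log(10\kappa m)},\qquad\frac1\alpha=\frac{3\ell n}{\Lambda d}+\frac{5U_g^2}\mu.$$
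Define $p_i(x)=e^{g_i(x)/\mu}$ for $1\le i\le m$, and $p_0=1-\sum_{i\ge1}p_i$. Put $g_0=f/\Lambda$, $v=\sum_{i=0}^mp_i\nabla g_i$, and $\lambda_i=\Lambda p_i/p_0$ for $i\ge1$.

**Algorithm 3.** In iteration $k$, compute
$$w=x_k-\frac\alpha dM_kM_k^\top v(x_k),\qquad W=\sum_{i=0}^mp_i(x_k)\,e^{(g_i(w)-g_i(x_k))/\mu}.$$
Set $x_{k+1}=w$ if $W<1$, and $x_{k+1}=x_k$ otherwise.

**Theorem 3.** Under Assumptions 1 and 2, all iterates of Algorithm 3 are strictly feasible. The first index $K$ for which $(x_K,\lambda(x_K))$ is an $(\varepsilon_1,\varepsilon_3)$-KKT pair satisfies
$$\mathbb EK\le\frac{8(\Delta+\omega)}{\varepsilon_1^2}\Big(\frac{3\ell n}d+\frac{5\Lambda U_g^2}\mu\Big).$$

*Proof.* Let $\Psi=f-\Lambda\mu\log p_0$ on $\{p_0>0\}$. All points of this set are strictly feasible, and $\Psi\ge f$ there. We have $p_0(x_0)\ge0.9$, so $\Psi(x_0)\le f(x_0)+\omega$.

Suppose $p_0(x_k)>0$, and let $q\in(0,W]$ be the term $i=0$ of $W$. If $W<1$, then $p_0(w)=q+1-W>0$ and
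$$\Psi(x_{k+1})-\Psi(x_k)=\Lambda\mu\log\frac q{q+1-W}\le\Lambda\mu\log W.$$
If $W\ge1$, the change is zero, so the upper bound $\Lambda\mu\log W$ still holds. In particular, $\Psi$ does not increase, and all iterates lie in $\Omega$.

Condition on $x_k$ and put $s=w-x_k$. For $0\le i\le m$, the function $g_i$ is $(\ell/\Lambda)$-smooth and $\|\nabla g_i(x_k)\|\le U_g$. Jensen's inequality gives
$$\mu\,\mathbb E\log W\le\frac\ell{2\Lambda}\mathbb E\|s\|^2+\mu\log\sum_{i=0}^mp_i\,\mathbb Ee^{\nabla g_i^\top s/\mu}.$$
Here $\mathbb E\|s\|^2=\alpha^2(n+d+1)\|v\|^2/d\le3n\alpha^2\|v\|^2/d$. Put $\eta=\alpha U_g\|v\|/\mu\le1/5$. By (7) and Hoeffding's lemma, respectively,
$$\mathbb Ee^{\nabla g_i^\top s/\mu}\le e^{-\alpha\nabla g_i^\top v/\mu+2\eta^2},\qquad\sum_{i=0}^mp_ie^{-\alpha\nabla g_i^\top v/\mu}\le e^{-\alpha\|v\|^2/\mu+\eta^2/2}.$$
The choice of $\alpha$ now gives $\mu\,\mathbb E\log W\le-\alpha\|v\|^2/2$. While $\|v\|>\varepsilon_1/(2\Lambda)$, the expected decrease of $\Psi$ is therefore at least $\alpha\varepsilon_1^2/(8\Lambda)$. Its total decrease is at most $\Delta+\omega$. Optional stopping gives the stated bound for the first time that $\|v\|\le\varepsilon_1/(2\Lambda)$.

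At that time, $\|v\|\le\sigma/10$. The constraints outside $\mathcal A(x_k)$ have total weight at most $me^{-\tau/\mu}\le1/(10\kappa)$. By (4),
$$\sigma\sum_{i\in\mathcal A(x_k)}p_i\le\|v\|+\frac{U_f}\Lambda+\frac{U_g}{10\kappa}\le0.4\sigma.$$
Hence $p_0\ge1/2$, and the stationarity residual is $\Lambda\|v\|/p_0\le\varepsilon_1$. Finally,
$$\sum_{i\ge1}\lambda_i|g_i|=\frac{\Lambda\mu}{p_0}\sum_{i\ge1}p_i\log\frac1{p_i}\le2\Lambda\mu\log(m+1)\le\varepsilon_3.\qquad∎$$

## 6 Lower bounds

The bounds of this section hold even for methods that know $f$ and the $g_i$ completely.

Fix a unit vector $e$ and write $x'=x-(e^\top x)e$. Take the constraints
$$g_a(x)=2a^\top x'-e^\top x\le0,$$
where $a$ ranges over a finite $1/2$-net of the unit sphere of $e^\perp$. Feasible points satisfy $\|x'\|\le e^\top x$. For both objectives below, the smoothness conditions and Assumption 2 hold with $L=\sigma=\tau=\omega=1$, $L_g=0$, $U_f=2$ and $U_g=\sqrt5$.

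**Theorem 4.** Let $n\ge20d$ and $\varepsilon_1\le1/2$. For any feasible subspace method, let $P_K$ be the probability that one of $x_0,\dots,x_K$ is part of an $(\varepsilon_1,\varepsilon_3)$-KKT pair.

(i) If $f(x)=e^\top x$ and $x_0=e$, then $P_K\le25\varepsilon_3^2\exp(2dK/n)$.

(ii) If $f(x)=\frac12\|x-e\|^2$ and $x_0=\zeta_0e$ with $0\le\zeta_0\le1$, then
$$P_K\le8\zeta_0^2\exp(10dK/n)+K\exp(-n/40).$$

*Proof.* Let $\Pi_k$ be the orthogonal projector onto $\operatorname{range}(M_k)$.

(i) Let $(x,\lambda)$ be an $(\varepsilon_1,\varepsilon_3)$-KKT pair with stationarity residual $b$. The constraints are linear and homogeneous, so
$$\varepsilon_3\ge-\sum_a\lambda_ag_a(x)=e^\top x-b^\top x\ge\Big(\frac1{\sqrt2}-\frac12\Big)\|x\|\ge\frac{\|x\|}5.$$
By (2), $\|x_{k+1}\|^2\ge\|(I-\Pi_k)x_k\|^2=X_k\|x_k\|^2$. Given the past, $X_k$ has the distribution $\mathrm{Beta}(\frac{n-d}2,\frac d2)$, so
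$$\mathbb EX_k^{-1}=1+\frac d{n-d-2}\le1+\frac{2d}n.$$
Thus $(1+2d/n)^{-k}\|x_k\|^{-2}$ is a nonnegative supermartingale starting at $1$. The maximal inequality proves (i).

(ii) The $e$-component of the stationarity residual is $e^\top x-1-\|\lambda\|_1$. An $(\varepsilon_1,\varepsilon_3)$-KKT pair therefore has $e^\top x\ge1/2$.

Let $Y=3ee^\top-I$ and $Q(x)=x^\top Yx$. On $\mathcal C$, we have $Q(x)\ge(e^\top x)^2$ and $\|Yx\|^2\le5Q(x)$. Call iteration $k$ exceptional if $\|\Pi_ke\|^2>1/6$. Writing this event in terms of independent chi-square variables, a Chernoff bound with parameter $1/20$ gives
$$\Pr(5\chi^2_d>\chi^2_{n-d})\le2^{d/2}\,1.1^{-(n-d)/2}\le\exp(-n/40).$$
In any other iteration, $Q(s)\le-\|s\|^2/2$ for all $s\in\operatorname{range}(M_k)$. Maximizing over $s$ gives
$$Q(x_{k+1})\le Q(x_k)+2\|\Pi_kYx_k\|^2.$$
The right side has conditional mean at most $(1+10d/n)Q(x_k)$. Hence $(1+10d/n)^{-k}Q(x_k)$, set to zero after the first exceptional iteration, is a nonnegative supermartingale. It starts at $2\zeta_0^2$, while a KKT pair requires $Q\ge1/4$. The maximal inequality and a union bound prove (ii). ∎

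For small $\varepsilon_3$, success with probability $1/2$ thus requires $\Omega(\frac nd\log\frac1{\varepsilon_3})$ iterations. For small $\zeta_0$, it requires $\Omega(\min\{\frac nd\log\frac1{\zeta_0},\exp(n/40)\})$ iterations. In particular, a start on the boundary can cost exponential time, so strict feasibility cannot simply be dropped from Assumption 1.

## 7 Conclusion

Feasible randomized subspace methods need neither independent active constraints nor a subspace dimension larger than their number. Under MFCQ and from a strictly feasible point, the bound (3) holds for every $d$. Its dependence on $\varepsilon_3$ is optimal for $d\le n/20$, as is its dependence on $\zeta_0$ up to an exponential horizon.

We have not optimized the numerical constants or tested the algorithms, and their parameters use the constants in our assumptions. It remains open whether the dependence on $\kappa$ in Theorem 2 can be reduced to that of Theorem 1, and whether (3) is attainable without pooling.

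## References

[1] R. Nozawa, P.-L. Poirion, A. Takeda. Randomized subspace gradient method for constrained optimization. arXiv:2307.03335, 2023.

[2] D. Kozak, S. Becker, A. Doostan, L. Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. *Comput. Optim. Appl.* 79, 2021.

[3] C. Cartis, E. Massart, A. Otemissov. Bound-constrained global optimization of functions with low effective dimensionality using multiple random embeddings. *Math. Program.* 198, 2023.

[4] Y. Chen, W. Hare, A. Wiebe. CLARSTA: A random subspace trust-region algorithm for convex-constrained derivative-free optimization. arXiv:2506.20335, 2025.

[5] R. Zhang, G. Zardini. Random-subspace sequential quadratic programming for constrained zeroth-order optimization. arXiv:2604.02202, 2026.

[6] J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.

[7] D. Boob, Q. Deng, G. Lan. Level constrained first order methods for function constrained optimization. *Math. Program.* 209, 2025.

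[8] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[9] G. Zoutendijk. *Methods of Feasible Directions*. Elsevier, 1960.

[10] E. R. Panier, A. L. Tits. On combining feasibility, descent and superlinear convergence in inequality constrained optimization. *Math. Program.* 59, 1993.

[11] B. Guo, Y. Wang, Y. Jiang, M. Kamgarpour, G. Ferrari-Trecate. Safe zeroth-order optimization using linear programs. arXiv:2304.01797, 2023.

[12] M. Pilanci, M. J. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Trans. Inform. Theory* 61, 2015.

[13] F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018.

[14] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 2019.

[15] D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.* 178, 2019.

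[16] P. Huard. Resolution of mathematical programming with nonlinear constraints by the method of centres. In *Nonlinear Programming*, North-Holland, 1967.

[17] I. Usmanova, Y. As, M. Kamgarpour, A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415, 2022.

[18] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.
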